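# Geometric Clustering to Minimize the Sum of Diameters is NP-hard in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of partitioning points of a Euclidean space into at most $k$ clusters so that the sum of the cluster diameters is minimized. Bilò, Caragiannis, Kaklamanis, and Kanellopoulos (ESA 2005) left its complexity open, together with that of the corresponding problem for radii. The radii problem was later solved in polynomial time in every fixed dimension. We prove that the diameters problem is NP-hard already in three dimensions. The hardness persists when a solution with $n^{1-\delta}$ clusters is compared with the best solution with $n^{\delta}$ clusters and a relative error of $2^{-n^\delta}$ is allowed.

## 1 Introduction

The sum of the diameters is one of the oldest measures of the quality of a clustering [8,16]. Unlike the maximum diameter, it gives no reward for cutting a large natural group into pieces of equal size.

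Let $X$ be a set of $n$ points. A *$k$-clustering* of $X$ is a partition of $X$ into at most $k$ sets, called *clusters*. The *cost* of a family of sets is the sum of their diameters. In the *min-sum diameters* problem, we are given $X$ and $k$ and we seek a $k$-clustering of minimum cost. In the *min-sum radii* problem, each cluster has a center in $X$ and pays its radius instead.

In metric spaces, both problems have constant approximations [10]. The diameters problem is NP-hard to approximate within $2-\epsilon$ [11]. The radii problem is NP-hard [13] and has a polynomial time approximation scheme [18]. For fixed $k$, the diameters problem can be solved in polynomial time, both in the plane [9] and in arbitrary metrics [5,4]. Approximation schemes parameterized by $k$ appear in [15].

Bilò et al. [6] studied Euclidean spaces of fixed dimension with $k$ part of the input. They gave an approximation scheme for the sum of the $\alpha$-th powers of the radii and proved NP-hardness for $\alpha\ge 2$; see [2] for $\alpha>1$. They closed with two complexity questions, concerning the sum of radii and the sum of diameters. Gibson et al. [14] answered the first. In every fixed dimension, an optimal solution is found in polynomial time provided that sums of square roots can be compared. Without this proviso, a $(1+\epsilon)$-approximate solution is found in time polynomial in the input size and $\log(1/\epsilon)$. The sum of perimeters in the plane turned out to be tractable as well [1]. For diameters, approximation schemes are known in the plane [5] and in doubling metrics [3], but we know of no published hardness result in fixed dimension.

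In this paper, we answer the second question for every dimension $d\ge3$: the problem is NP-hard. Thus, radii and diameters, which are within a factor of 2 of each other, lead to geometric problems of different complexity unless $P=NP$. We do not settle the case $d=2$.

The difficulty is that merging nearby clusters is cheap. This destroys the chains of similar small clusters on which geometric reductions usually rely. Following the metric reduction of [11], we use one large cluster and decide which points to leave out of it. If these points simply become singletons, the task is to find a maximum clique in a unit ball graph. Bonamy et al. [7] show that this is hard in four dimensions and leave three dimensions open. We obtain the hardness from the small clusters instead. Our main device is a gadget in which a small cluster competes with the large one at two places, and which has exactly two optimal states. Each gadget has its own scale, since otherwise a slight enlargement of the large cluster would absorb all of them. Geometrically decreasing scales were used for radii in metric spaces in [13], and encoding a graph by nearly antipodal points is an idea used in [7].

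Section 2 states the results. Section 3 describes and analyzes the reduction, using two Structure Lemmas which are proved in Section 4. Section 5 discusses extensions and what remains open.

## 2 Complexity Results

Points have rational coordinates written in binary.

**Theorem 1.** *For every fixed $d\ge3$, deciding whether a set of points in $d$-dimensional Euclidean space has a $k$-clustering of cost at most $K$ is NP-hard.*

This is a consequence of the following stronger statement.

**Theorem 2.** *Fix $0<\delta<1/2$. Given $n$ points in three-dimensional Euclidean space and a rational number $K>0$, it is NP-hard to distinguish between the following cases:*

1. *some clustering with at most $n^{\delta}$ clusters has cost at most $K$;*
2. *every clustering with at most $n^{1-\delta}$ clusters has cost more than $(1+2^{-n^\delta})K$.*

In particular, unless $P=NP$, no algorithm computes $(1+\epsilon)$-approximate solutions in time polynomial in the input size and $\log(1/\epsilon)$. So the hardness is not caused by the comparison of square roots.

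We reduce from a standard restriction of the independent set problem. A *lattice graph* is a finite, not necessarily induced, subgraph of the triangular lattice with unit edges.

**Lemma 1.** *Deciding whether a lattice graph has an independent set of size $s$ is NP-hard, even if the graph is given with its drawing and lies in a disk of polynomial radius.*

*Proof.* Independent set is NP-hard for planar graphs of maximum degree 3 [12]. Such a graph can be drawn in polynomial time on a square grid of polynomial size, with the edges as internally disjoint grid paths [17]. Refine the grid by a factor of 4 and add all diagonals of direction $(1,-1)$. The result is an affine image of the triangular lattice.

Every path now has even length and contains, up to a translation by multiples of 4, the edge from $(2,0)$ to $(3,0)$ or the edge from $(0,2)$ to $(0,3)$. Reroute one such edge of each path through $(2,1)$ or $(1,2)$, respectively. The paths remain internally disjoint and have odd lengths. Finally, replacing an edge by a path of length $2j+1$ increases the independence number by exactly $j$. □

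## 3 The Reduction

Let $G=(V,E)$ be a lattice graph with $V=\{v_1,\dots,v_m\}$. Let $N\ge |V|+|E|+10$ be a polynomially bounded integer such that $G$ lies within distance $N$ of the origin. We assume that the edges make angles $0^\circ$ and $\pm60^\circ$ with the horizontal axis, and we direct them from left to right. We denote by $d_v\le 3$ the in-degree of $v$.

We first choose the locations around which the points will be placed. There are three *anchors* $a_{v,0},a_{v,1},a_{v,2}$ for each vertex $v$, a *site* $o_v$ for each vertex, and a site $o_e$ for each edge. The *anchors of an edge* $e=(u,v)$ are $a_{u,1}$ and $a_{v,2}$.

**Lemma 2.** *There is a number $\gamma=\Theta(N^{-2})$, with $1/\gamma\geq N$ an integer, and a placement of the anchors and sites with the following properties.*

1. *The anchors are within distance $10^{-4}$ of $(0,0,-1)$ and the sites are within distance $10^{-4}$ of $(0,0,1)$. Any two locations are at least $\gamma$ apart.*
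2. *The site $o_v$ is at distance exactly $2$ from the three anchors of $v$. The site $o_e$ is at distance at least $2+\gamma$ from the two anchors of $e$. Every other distance between a site and an anchor is at most $2-\gamma$.*
3. *For each $v$, the unit vectors $u_i=(o_v-a_{v,i})/2$ satisfy $|u_i-u_j|\le10^{-4}$ and $|\det(u_0,u_1,u_2)|\ge\gamma$.*

*Proof.* In the plane of $G$, mark the points
$$p_{v,0}=v+(0,0.001),\qquad p_{v,1}=v+(0.01,0),\qquad p_{v,2}=v-(0.01,0).$$
Associate with $v$ the disk whose boundary passes through these three points. Its radius is $0.0505$. Associate with $e=(u,v)$ the disk of radius $0.497$ centered at the midpoint of $e$. The points $p_{u,1}$ and $p_{v,2}$ are within distance $0.496$ of this midpoint, and all other marked points are at distance at least $0.499$. So, apart from the three incidences at each vertex, every marked point is at distance at least $0.001$ from every disk boundary.

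Scale the plane by $1/(10^5N)$ and map it to the unit sphere by inverse stereographic projection from $(0,0,1)$. Let $a_{v,i}$ be the image of $p_{v,i}$. Each disk becomes a cap $\{a:\langle a,-\nu\rangle\ge\cos\varphi\}$, with $|\nu|=1$, that lies within distance $3\cdot10^{-5}$ of $(0,0,-1)$. Define the corresponding site as $o=\kappa\nu$, where $\kappa\in[1,1/\cos\varphi]$ solves $\kappa^2+2\kappa\cos\varphi=3$. Every point $a$ of the sphere satisfies
$$|o-a|^2-4=2\kappa\,(\langle a,-\nu\rangle-\cos\varphi).$$
Hence, $|o-a|$ is larger than, equal to, or smaller than 2 according to whether $a$ is inside the cap, on its boundary, or outside it.

The projection distorts distances by a constant factor on the unit disk. Thus, an anchor that is not on the boundary of a cap is at angular distance $\Omega(1/N)$ from it, and the right-hand side above has absolute value $\Omega(N^{-2})$. This gives property 2.

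Distinct anchors are $\Omega(1/N)$ apart. For two distinct sites, some anchor is at distance at least 2 from one and at most $2-\gamma$ from the other. This gives property 1.

The triangle of the anchors of $v$ has sides $\Omega(1/N)$ and circumradius $O(1/N)$, so its area is $\Omega(N^{-2})$. Its plane is at distance at least 1 from $o_v$. This bounds the determinant, and the bound on $|u_i-u_j|$ follows from property 1. □

We use the parameters
$$\lambda=10^4/\gamma,\qquad r=100\lambda^2,\qquad \rho=\frac1{1000r^2},\qquad \tau=\rho^{m+1},$$
and an integer $M\ge100r$ to be chosen later. A *ring* is the vertex set of a regular polygon with $2M$ vertices. Its *axis* is the direction perpendicular to its plane. The set $X$ is a union of rings, and points of different rings are regarded as distinct. It consists of:

- the *equator*, a ring of diameter 2 with center at the origin and axis $(0,0,1)$;
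- for each edge $e$, a ring $R_e$ of diameter $\tau$ with center $o_e$ and the same axis;
- for each vertex, a *gadget* of nine rings.

Consider the vertex $v=v_j$, and write $o$ for $o_v$ and $a_i$ for $a_{v,i}$. **Whenever we discuss the gadget of $v_j$ alone, lengths are measured in units of $\rho^j$**, and $u_0,u_1,u_2$ have length 1 in these units. The distance from $o$ to each $a_i$ is then $D=2/\rho^j$. We describe a point $p$ by its *heights*
$$c_i(p)=\langle p-o,u_i\rangle,\qquad i=0,1,2.$$
Let $h$ and $z$ be the points with heights $(0,0,300)$ and $(0,300,0)$, respectively. By property 3 and Cramer's rule, they are within distance $300/\gamma$ of $o$. Set
$$t=h+80u_0,\qquad c=z+\sqrt{(r+120)^2-150^2}\;u_0,\qquad b_v=(d_v-\tfrac12)\,\tau/\rho^j .$$
Note that $r+119\le c_0(c)\le r+120$ and $|b_v|<0.1$. The gadget contains the following rings.

| Ring | Center | Axis | Diameter |
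|---|---|---|---|
| $A_0$ | $a_0+u_0$ | $u_0$ | $3r$ |
| $A_1$ | $a_1+u_1$ | $u_1$ | $70$ |
| $A_2$ | $a_2+u_2$ | $u_2$ | $50+b_v$ |
| $H$ | $h$ | $u_0$ | $60$ |
| $T=H+80u_0$ | $t$ | $u_0$ | $60$ |
| $Z$ | $z$ | $u_0$ | $300$ |
| $B_1$ | $t+(2r+119)u_1$ | $u_1$ | $300$ |

The remaining two rings lie on the sphere $\Sigma$ with center $c$ and radius $r$. The ring $Q$ has center $c$ and diameter $2r$, and its plane is parallel to $u_0$ and $u_0\times u_1$. The ring $B_0$ is the image of $Z$ under the homothety with center $c$ and ratio $-r/(r+120)$. Its diameter is at least 299. Since all points of $Z$ are at distance exactly $r+120$ from $c$, each of them is at distance exactly $2r+120$ from its image in $B_0$.

We call the points of $H,T,Z,Q,B_0,B_1$ the *upper points* of the gadget. They are within distance $3r$ of $o$, and those of $H\cup T\cup Z$ are within distance $\lambda/10$. The points of $A_i$ are within distance $2r$ of $a_i$. By property 3, the points of $H$, $T$, and $Z$ have heights
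$$H:(0,0,300),\qquad T:(80,80,380),\qquad Z:(0,300,0),\tag{1}$$
where the first height is exact and the other two are correct up to $0.1$.

**Lemma 3.** *Each gadget has the following properties.*

1. *If $p$ is an upper point and $q\in A_i$, then $D+c_i(p)-1\le|p-q|\le D+c_i(p)-0.9$.*
2. *Every point of $B_1$ is at distance at least $2r+118$ from $T$ and at least $2r+198$ from $H$. Every point $p\in B_0\cup B_1$ has $c_0(p)\ge r$.*
3. *The set $Q\cup B_0\cup B_1$ has diameter $2r$, the set $Q\cup B_0\cup B_1\cup T\cup Z$ has diameter $2r+120$, and the set $H\cup T$ has diameter $100$.*

*Proof.* For a unit vector $u$ and a vector $y$ with $|y|\le L/2$, we have
$$L+\langle y,u\rangle\le|Lu+y|\le L+\langle y,u\rangle+|y|^2/L.\tag{2}$$
For part 1, write $p-q=Du_i+y$. Then $|y|\le5r$ and $\langle y,u_i\rangle=c_i(p)-1$, while $25r^2/D<0.1$.

Next, let $q\in B_1$ and let $p$ be within distance $\lambda/5$ of $o$. Applying (2) with $u=u_1$, $L=2r+119$, and $|y|\le\lambda$, we obtain
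$$\bigl|\,|p-q|-(2r+199-c_1(p))\,\bigr|\le0.2.\tag{3}$$
Together with (1), this gives the distance bounds of part 2. It also shows that $q$ is within distance $2r+120$ of all points of $T\cup Z$. Both $B_0$ and $B_1$ lie within distance $r/2$ of $o+2ru_0$. This completes part 2 and shows that $B_0\cup B_1$ has diameter at most $r$.

We now bound the distance from $q\in B_1$ to a point $p\in Q$. Let $\alpha$ and $\beta$ be the components of $q-c$ along $u_0$ and along the unit vector in direction $u_0\times u_1$. Then $\alpha\ge r/2$ and $|\beta|\le\lambda$. The point $p_0=c-ru_0$ is within distance $\lambda/5$ of $o$ and has $c_1(p_0)\ge418$, so (3) gives $|q-p_0|\le2r-200$. Therefore,
$$|q-p|^2\le|q-c|^2+r^2+2r\sqrt{\alpha^2+\beta^2}\le|q-p_0|^2+\frac{r\beta^2}{\alpha}\le(2r-200)^2+2\lambda^2\le4r^2 .$$
Since $Q\cup B_0\subseteq\Sigma$, the first set of part 3 has diameter $2r$.

By (2), the points of $T$ are within distance $r+41$ of $c$. So every point of $T\cup Z$ is within distance $2r+120$ of every point of $\Sigma$. Also, $T\cup Z$ has diameter at most $\lambda$. This gives the second diameter. The third is $\sqrt{60^2+80^2}=100$. □

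The intended solutions have one *main cluster* of diameter 2, which contains the equator. The gadget of each vertex $v$ is in one of two states.

| State | Rings in the main cluster | Other clusters | Their cost |
|---|---|---|---|
| $x_v=0$ | $A_0,\ A_2,\ Z$ | $Q\cup B_0\cup B_1$; $\ H\cup T$; $\ A_1$ | $2r+170$ |
| $x_v=1$ | $A_0,\ A_1,\ H$ | $Q\cup B_0\cup B_1\cup T\cup Z$; $\ A_2$ | $2r+170+b_v$ |

Returning to the original unit of length, define
$$K_0=2+(2r+170)\sum_{j=1}^m\rho^j+|E|\tau,\qquad W(x)=K_0+\tau\Bigl(\sum_{(u,v)\in E}x_ux_v-\frac12\sum_{v\in V}x_v\Bigr)$$
for $x\in\{0,1\}^V$. Call an edge $(u,v)$ *blocked* by $x$ if $x_u=1$ or $x_v=0$. The indicator of this event is $1-x_v+x_ux_v$, and hence
$$W(x)=2+\sum_{j=1}^m(2r+170+x_{v_j}b_{v_j})\rho^j+\tau\cdot|\{e: e\text{ is blocked by }x\}|.\tag{4}$$
We will use that $K_0-2\le3r\rho\le\gamma/10$. In particular, every point of $X$ outside the equator is within distance $\gamma/10$ of its anchor or site.

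**Lemma 4.** *For every $x\in\{0,1\}^V$, the set $X$ has a clustering of cost $W(x)$ with at most $3N$ clusters.*

*Proof.* Put each gadget in the state given by $x$. Make $R_e$ a separate cluster if $e$ is blocked, and add it to the main cluster otherwise. There are at most $1+3m+|E|\leq 3N$ clusters. By Lemma 3 and (4), it suffices to check that the main cluster has diameter 2.

Its points outside the equator are within distance $10^{-3}$ of a pole. So we only need to consider one point near a site and one near an anchor. If they belong to the same gadget, their distance is less than 2 by (1) and part 1 of Lemma 3. If $R_e$ is in the main cluster, then the rings at the two anchors of $e$ are not. In every remaining case, the distance is at most $2-\gamma+\gamma/5$ by Lemma 2. □

The converse uses the Structure Lemmas of Section 4. Lemma 6 shows that splitting a ring never helps. Lemma 7 shows that a nearly optimal treatment of a gadget costs at least as much as one of the two states, and restricts the main cluster in the same way.

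**Lemma 5.** *Every clustering of $X$ with at most $M/(100r)$ clusters has cost at least $\min_xW(x)$.*

*Proof.* Since $W(0)=K_0$, we may assume that the cost is at most $K_0<3$. By Lemma 6, some cluster $C$ contains two opposite points of the equator. Write its diameter as $2+\xi$, where $\xi\ge0$. The sum of $\xi$ and the cost of the other clusters is at most $\gamma/10$. Hence, no cluster other than $C$ contains points from two different locations.

Let $w_j$ be the cost of the clusters other than $C$ that meet the gadget of $v_j$. We prove by induction on $j$ that there is a value $x_{v_j}\in\{0,1\}$ such that
$$w_j\ge(2r+170+x_{v_j}b_{v_j})\rho^j,\tag{5}$$
and such that $C$ meets the ring $A_1$ of this gadget if $x_{v_j}=1$ and its ring $A_2$ if $x_{v_j}=0$.

Assume this for all $i<j$. Then $w_i\ge(2r+170)\rho^i-\tau/2$ for $i<j$. Since $\xi+\sum_iw_i\le K_0-2$, we get
$$\xi+w_j\le(2r+170)\sum_{i\ge j}\rho^i+N\tau\le(2r+171)\rho^j .$$
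So Lemma 7 applies to the gadget of $v_j$ and proves the claim for $j$.

Now let $e$ be blocked by $x$. Then $C$ contains a point near an anchor of $e$. This point is at distance at least $2+\gamma-\gamma/5>2+\xi$ from $R_e$. Thus, $R_e$ is covered by clusters other than $C$, which cost at least $\tau$ by Lemma 6. The clusters counted for different gadgets and edges are distinct. By (4) and (5), the total cost is at least $W(x)$. □

*Proof of Theorems 1 and 2.* If $x_u=x_v=1$ for some edge $(u,v)$, then setting $x_u=0$ decreases $W$. Therefore,
$$\min_xW(x)=K_0-s^*\tau/2,$$
where $s^*$ is the independence number of $G$.

There are at most $10N$ rings, so $2M\le n\le20NM$. Also, $r=O(N^4)$ and $\log(1/\tau)=O(N\log N)$. We can therefore choose $M$ polynomial in $N$ so that
$$n^\delta\ge\max\{2000Nr,\ \log_2(20/\tau)\}.$$
Then $3N\le n^\delta$ and $n^{1-\delta}\le M/(100r)$.

Replace the points of $X$ by distinct rational points, moving each by at most $\tau/(20n)$. This takes polynomial time, since each point is given by a formula of constant size in rational numbers, square roots, sines, and cosines, and polynomially many bits of precision suffice. The cost of every clustering changes by at most $\tau/10$.

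Set $K=K_0-s\tau/2+\tau/10$. If $s^*\ge s$, then Lemma 4 gives case 1 of Theorem 2. If $s^*<s$, then by Lemma 5 every clustering with at most $n^{1-\delta}$ clusters has cost at least
$$K+0.3\tau>(1+\tau/20)K\ge(1+2^{-n^\delta})K.$$
Theorem 2 now follows from Lemma 1. For Theorem 1, take $k=\lfloor n^\delta\rfloor$ and append zero coordinates if $d>3$. □

## 4 The Structure Lemmas

All families in this section have at most $M/(100r)$ sets. The first lemma says that such a family cannot exploit the gaps between the points of a ring. It is essential that bounds (a) and (c) below have no error term: even a tiny relative saving in one gadget could exceed the whole cost of the smallest gadgets.

**Lemma 6 (Ring Structure Lemma).** *Let $R$ be a ring of diameter $w$. If a family covers a fraction $\theta$ of the points of $R$ and none of its sets contains two opposite points of $R$, then its cost is at least*
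$$\Bigl(\frac53\,\theta-\frac1{100r}\Bigr)w .$$
*Consequently:*

*(a) every family that covers $R$ has cost at least $w$;*

*(b) every family that covers at least half of $R$ has cost at least $4w/5$;*

*(c) every family that covers the set $H\cup T$ of a gadget has cost at least $100$, in the units of that gadget.*

*Proof.* Let $S\subseteq R$ have diameter $y$ and contain no two opposite points. We claim that $|S|\le\frac65My/w+1$. If $y\ge5w/6$, this holds because $|S|\le M$. Otherwise, a farthest pair of $S$ subtends an angle $\psi=2\arcsin(y/w)<2\pi/3$ at the center. Every point of $S$ is within angle $\psi$ of both members of the pair, so it lies on the shorter arc between them. Consecutive points of $R$ subtend an angle $\pi/M$, and $\psi\le\pi y/w$. Hence, $|S|\le My/w+1$.

Summing over the family, we get $2\theta M\le\frac65M\cdot\mathrm{cost}/w+M/(100r)$, which implies the stated bound. A set containing two opposite points has diameter at least $w$, so (a) and (b) follow.

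For (c), pair each point of $H$ with the translate in $T$ of its opposite point. This gives $2M$ disjoint pairs at distance 100, and we may assume that no set contains a pair. If no set meets both rings, the cost is at least 120 by (a). If two sets meet both rings, it is at least 160. If exactly one set meets both, this set has diameter at least 80 and misses a point of each pair. So it misses at least half of one ring, and by (b) the other sets cost at least 48. □

**Lemma 7 (Gadget Structure Lemma).** *Consider the gadget of a vertex $v$, with lengths measured in its units. Consider a clustering of $X$ with a cluster $C$ of diameter $D+\xi$, where $\xi\ge0$. Let $w$ be the cost of the other clusters that meet the gadget. If $\xi+w\le2r+175$, then one of the following holds:*

1. *$C$ meets $A_2$ and $w\ge2r+170$;*
2. *$C$ meets $A_1$ and $w\ge2r+170+b_v$.*

*Proof.* Call the clusters counted in $w$ *local*. Their diameters are less than $3r$, so each of them meets only one of the following four sets: $A_0$, $A_1$, $A_2$, and the set of upper points. Covering $A_0$ by local clusters would cost at least $3r$, so $C$ meets $A_0$. By Lemma 3,
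$$c_0(p)\le\xi+1\quad\text{for every upper point }p\in C.\tag{6}$$

We first show that some local cluster contains two opposite points of $Q$. Assume otherwise, and set $y=\min\{2r,\ 2r+118-\xi\}$.

Suppose that $y\ge1$. A point $p\in Q$ such that $p-c$ makes an angle $\psi<\sqrt{2y/r}$ with $u_0$ has
$$c_0(p)\ge r+119+r\cos\psi>2r+119-y\ge\xi+1 .$$
By (6), these points are covered by local clusters. They form a fraction at least $\frac1\pi\sqrt{2y/r}-\frac1{2M}$ of $Q$. Using Lemma 6, $\frac{10}{3\pi}>1.06$, and $1\le y\le2r$, we obtain
$$w\ge1.06\sqrt{2yr}-1\ge y+0.06\sqrt{2r}-1 .$$
Since $\xi+y\ge2r$ and $r\ge10^{10}$, this contradicts $\xi+w\le2r+175$.

Hence, $y<1$. This means that $\xi>2r+117$, and so $w<58$. By Lemma 6(a), the local clusters can cover neither $A_1$ nor $B_1$, so $C$ meets both. The points $p\in B_1$ have $c_1(p)\ge2r+198$. Lemma 3 then gives $\xi\ge2r+197$, which is again a contradiction.

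So let $C'$ be a local cluster containing two opposite points of $Q$, and write its diameter as $2r+f$ with $f\ge0$. Call the remaining local clusters *minor*, and let $g$ be their cost. Then $w=2r+f+g$ and
$$\xi+f+g\le175.\tag{7}$$
By Lemma 6(b), the minor clusters cover less than half of each of $B_0$, $B_1$, and $Z$. By (6) and Lemma 3, $C$ misses $B_0\cup B_1$. Therefore, $C'$ contains more than half of $B_0$ and meets $B_1$. Lemma 3, (1), (6), and (7) now give three facts.

(i) $C'$ misses $H$. If $C'$ meets $T$, then $f\ge118$.

(ii) If $C$ meets $T$, then $\xi\ge79$.

(iii) $C$ does not meet both $Z$ and $A_1$, and it does not meet both $H\cup T$ and $A_2$. Either event would imply $\xi\ge298$.

*Case 1: $C$ meets $Z$.* By (iii), minor clusters cover $A_1$, at a cost of at least 70. So $f\le105$ by (7), and $C'$ misses $H\cup T$ by (i).

Suppose that $C$ misses $A_2$. Then minor clusters also cover $A_2$, and less than 56 remains in (7) for $\xi$ and for the minor clusters at upper points. By (ii), $C$ misses $T$. So minor clusters cover $T$, which costs at least 60. This is impossible.

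Hence, $C$ meets $A_2$, and by (iii) it misses $H\cup T$. By Lemma 6(c), we have $g\ge70+100$. This is the first alternative.

*Case 2: $C$ misses $Z$.* Then $C'$ contains more than half of $Z$ and more than half of $B_0$. So it contains a point of $Z$ together with its image in $B_0$. This gives $f\ge120$, and therefore $g\le55$.

The minor clusters can now cover neither $A_1$ nor $H$, and $C'$ meets neither of them. Hence, $C$ meets both. By (iii), $C$ misses $A_2$, so $g\ge50+b_v$. This is the second alternative. □

## 5 Extensions and Open Problems

Theorem 2 also covers clustering with outliers. An outlier can be turned into a singleton cluster at no cost, so the problem remains hard if the algorithm may use $n^{1-\delta}/2$ clusters and discard $n^{1-\delta}/2$ points. The reduction uses no fixed costs. Hence, the version of the min-size $k$-clustering problem of [6] in which size means diameter is NP-hard in three dimensions even for $\alpha=1$ and $F=0$.

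Our instances have coordinates of polynomial length, but the ratio between the largest and the smallest distance is exponential, as in [13]. So we have not proved strong NP-hardness. It remains open whether the three-dimensional problem has an approximation scheme with running time polynomial in $n$ and $1/\epsilon$.

The main remaining question is whether min-sum diameters can be solved in polynomial time in the plane. Lemma 2 draws an arbitrary lattice graph on the two-dimensional boundary of the main cluster. In the plane this boundary is a curve, and our reduction does not apply.
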